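# Alias-Free Jump Schedules for Analytic Hybrid Systems with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers hybrid systems with memory whose Lyapunov–Krasovskii functional dissipates only at jumps, through a sampled output. Oscillations of the flow may escape the samples, so persistent jumping does not give stability. We show that one explicit jump schedule, with an arbitrarily long mean period and an arbitrarily small almost periodic jitter, removes this obstruction for all time-invariant real analytic flows with constant delays. For jumps that vanish with the sampled output, uniform global asymptotic stability becomes equivalent to detectability of the flow in continuous time. Input-to-state stability follows under additional growth and linear detectability conditions. The same schedule preserves exponential incremental detectability on compact sets, with an arbitrarily small loss of rate. Without delays, the times $kh+a|\sin k|^{\kappa}$, $0<a<h/2$, satisfy a linear sampling inequality for every analytic system on every compact set if and only if $\kappa>0$ is irrational. Finitely many harmonics in the jitter do not suffice, and no schedule with a dwell time serves all $C^\infty$ systems.

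## I. Introduction

Hybrid systems with memory describe flows and jumps that depend on past states [1], [2]. They model sampled-data and networked control loops with delays. In many such loops the flow merely stores energy, and damping is applied only when a measurement arrives. The natural Lyapunov function then decreases only at jumps. Without memory, a decrease that is positive definite in the state gives asymptotic stability as soon as jumps occur persistently [3, Prop. 3.24].

Ren and Xiong [4] developed Lyapunov conditions for input-to-state stability (ISS) of hybrid systems with memory. Their Proposition 3 carries this relaxation over to a Lyapunov–Krasovskii functional (LKF) that loses $\alpha_3(|x|)$ at each jump. With memory, however, $x$ can vanish at every jump while its history does not. Example 1 below shows that the proposition fails for this reason. Recent results on point-wise dissipation [5] use dissipation during flows, and invariance principles [6] leave it to the user to exclude such hidden solutions. This raises the question of which jump times exclude them.

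The obstruction is aliasing, which has a long history. For linear systems, periodic sampling preserves observability unless the period resonates with the spectrum [7], and a nonuniform periodic pattern serves all linear systems of a given order [8]. For nonlinear systems, observability survives sufficiently fast sampling under compactness and nondegeneracy assumptions [9]. It also holds for generic systems [10] or generic sampling times [11], [12], but the exceptional times depend on the system. Irregular sampling has been used against aliasing for stationary random signals [13] and band-limited signals [14]. We know of no earlier result in which one slow schedule serves all nonlinear analytic systems, even without delays.

This paper provides such schedules, and its contributions fall into three parts. First, we prove two sampling theorems: an exact irrationality criterion for delay-free flows (Theorem 1), and the preservation of exponential detectability for flows with memory (Theorem 2). Second, we give a necessary and sufficient condition for stability when the LKF dissipates only at jumps (Theorem 3), and sufficient conditions for ISS (Theorem 4). The schedule does not depend on the dynamics, the dimension or the delays, and no lower bound on the jump rate is needed. Third, we show that the conditions on the schedules and the analyticity assumption cannot be dropped (Theorem 5). The constants in our estimates do depend on the system, and they are not explicit.

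## II. Preliminaries

The classes $\mathcal{PD}$, $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are as in [4]. We write $\mathbb T:=\mathbb R/2\pi\mathbb Z$ and $\mathrm i:=\sqrt{-1}$. "Analytic" means real analytic, and "smooth" means $C^\infty$. Fix $r>0$. An *arc* is a right-continuous, piecewise continuous function $x:[s-r,t]\to\mathbb R^n$. The space of arcs on $[-r,0]$ is $\mathcal M$, with the supremum norm $\|\cdot\|$. The history $x_t\in\mathcal M$ is $x_t(\sigma):=x(t+\sigma)$, and $x_t^-$ is $x_t$ with its value at $0$ replaced by the left limit. Inputs are bounded Borel functions, and $\|u\|:=\sup|u|$.

### A. Hybrid Systems with Memory

Let $L\varphi$ be the integral of $\varphi\in\mathcal M$ against a finite matrix-valued Borel measure on $[-r,0]$, so that $|L\varphi|\le\ell\|\varphi\|$ for some $\ell$. This covers discrete and distributed delays. Given jump times $(t_k)_{k\in\mathbb Z}$, consider

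$$
\begin{cases}\dot x(t)=F(Lx_t,u(t)), & t\ne t_k,\\ x(t_k)=G(x_{t_k}^-,u(t_k)),\end{cases}\tag{1}
$$

with the samples $y_k:=H(Lx^-_{t_k})$. A solution starts at any time $s$ from any $x_s\in\mathcal M$. It jumps at the times $t_k>s$ and is absolutely continuous in between. Thus (1) is a hybrid system with memory whose time domains are prescribed. Our jump times have gaps bounded above and below, so we omit the jump counter. The standing assumptions are as follows.

- **(SA1)** $F$ is continuous, and $f:=F(\cdot,0)$ and $H$ are analytic on the whole space.
- **(SA2)** For all $R,\varepsilon>0$ there is $\delta>0$ such that $\|\varphi\|\le R$ and $|H(L\varphi)|+|u|\le\delta$ imply $|G(\varphi,u)-\varphi(0)|\le\varepsilon$.

Assumption (SA2) says that jumps are corrections driven by the sample. The *flow* of (1) is

$$
\dot x(t)=f(Lx_t),\qquad y(t)=H(Lx_t).\tag{2}
$$

It is *delay-free* if $L\varphi=\varphi(0)$. The *defect* of an arc $x$ with initial time $s$ is

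$$
d_x(t):=\sup_{\max\{s,t-1\}\le t'\le t''\le t}\Big|x(t'')-x(t')-\int_{t'}^{t''}f(Lx_\sigma)\,d\sigma\Big|.
$$

It accounts for both inputs and jumps.

**Lemma 1.** *Let $J$ be $\mathbb R$ or $\mathbb R_{\le0}$, and let $x^\nu$ be arcs whose domains eventually contain each compact subset of $J$. Suppose that, locally uniformly on $J$, they are bounded and their defects tend to zero. Then a subsequence converges locally uniformly to a continuous solution of (2) on $J$.*

*Proof.* On compact sets, $|x^\nu(t')-x^\nu(t'')|\le C|t'-t''|+o(1)$. The Arzelà–Ascoli argument gives a locally uniform limit, which satisfies the integral form of (2). ∎

### B. Jump Schedules

Fix any $h>0$. Given a torus $\Theta$, a point $\omega\in\Theta$ and a continuous $g:\Theta\to(-h/2,h/2)$, define

$$
\tau_k(\theta):=kh+g(\theta+k\omega),\qquad t_k:=\tau_k(0).
$$

Then

$$
\tau_{j+k}(\theta)-jh=\tau_k(\theta+j\omega).\tag{3}
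$$

We use two families.

- **(S1)** $\Theta=\mathbb T^{\mathbb N}$ and $g(\theta)=\sum_{l\ge1}a_l\sin\theta_l$, where $\sum|a_l|<h/2$ and $2\pi,\omega_1,\omega_2,\dots$ are rationally independent.
- **(S2)** $\Theta=\mathbb T$, $\omega=1$ and $g(\theta)=a|\sin\theta|^\kappa$, where $0<a<h/2$ and $\kappa>0$.

**Definition 1.** A schedule is *admissible* for (2) in either of two cases:

1. it is of type (S1) and infinitely many $a_l$ are nonzero;
2. it is of type (S2), $\kappa$ is irrational, and (2) is delay-free.

Since $\pi$ is transcendental, the schedule

$$
t_k=kh+a\sum_{l\ge1}2^{-l}\sin(\pi^{l+1}k),\qquad 0<a<h/2,\tag{4}
$$

is admissible for every flow (2).

## III. Sampling of Analytic Flows

In this section, we first study outputs that vanish at all sampling times, and then derive detectability estimates.

Let $\mathcal E_R$ be the set of solutions $x:\mathbb R_{\le0}\to\mathbb R^n$ of (2) with $\sup|x|\le R$. For $\varepsilon>0$, define the set of aliased phases

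$$
B_{R,\varepsilon}:=\Big\{\theta\in\Theta:\ \exists x\in\mathcal E_R,\ \max_{[-h,0]}|y|\ge\varepsilon,\ y(\tau_k(\theta))=0\ \ \forall k\le-1\Big\}.
$$

This set is closed by Lemma 1.

### A. Flows with Memory

The next lemma contains versions of two classical facts: analyticity of bounded solutions [15], and finite dimensionality of negatively invariant sets [16], [17].

**Lemma 2.** *Fix $R>0$.*

1. *The outputs of solutions in $\mathcal E_R$ are analytic, and each of their derivatives is bounded uniformly over $\mathcal E_R$.*
2. *There is $P$ with the following property. For all $T,m$ there is $C$ such that, for every $j$, the set $\mathcal E_R$ splits into at most $P^j$ classes, within each of which $\|y-\bar y\|_{C^m[-T,0]}\le C2^{-j}$.*

*Proof.* 1) Differentiating (2) repeatedly shows that the numbers $b_j:=\sup_{x\in\mathcal E_R}\sup_t|x^{(j)}(t)|/j!$ are finite. Choose $M$ with $\|D^jf(w)\|\le j!M^{j+1}$ for all $j\geq 0$ and $|w|\le\ell R$. Put $b(z):=\sum_{j\ge1}b_jz^j$. By Faà di Bruno's formula, $b'$ is majorized coefficientwise by $M/(1-M\ell b)$. By induction, $b$ is majorized by the analytic solution of $\bar b'=M/(1-M\ell\bar b)$, $\bar b(0)=0$. Hence $b_j$ grows at most geometrically. So $x$, $t\mapsto Lx_t$ and $y$ are analytic, with uniform bounds.

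2) By Gronwall's inequality and (2), there is $C_0$ such that

$$
\|x_0-\bar x_0\|_{C^1[-r,0]}\le C_0\|x_{-r}-\bar x_{-r}\|,\qquad x,\bar x\in\mathcal E_R.
$$

Cover the ball of radius $C_0$ in $C^1[-r,0]$ by $P$ sets of diameter at most $1/2$ in the supremum norm. Suppose that $\mathcal E_R$ splits into $P^j$ classes with $\|x_0-\bar x_0\|\le 2R2^{-j}$, as it does for $j=0$. Since $x(\cdot-r)\in\mathcal E_R$ for $x\in\mathcal E_R$, there is such a splitting for $x_{-r}$ too. Dividing each class into $P$ parts gives the statement for $j+1$.

Now use this splitting for the history at time $-T-(m+1)r$. Gronwall's inequality bounds $|x-\bar x|$ by a multiple of $2^{-j}$ from then on. Differentiating (2) bounds the differences of successive derivatives, on an interval that shrinks by $r$ at each step. This gives the claim. ∎

**Proposition 1.** *For a schedule of type (S1) with infinitely many nonzero $a_l$, every $B_{R,\varepsilon}$ has Haar measure zero.*

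*Proof.* Replacing $H$ by $|H|^2$ and $\varepsilon$ by $\varepsilon^2$, assume that $y$ is scalar. Choose $N$ with $2^N>P$, and put $I:=[-(N+1)h,0]$.

**Step 1.** Let $S\subset I^N$ consist of the tuples whose entries are all zeros of one output $y\not\equiv0$ with $x\in\mathcal E_R$. We show that $S$ is Lebesgue null.

All zeros have finite order. So $S$ lies in the countable union, over integers $m_1,\dots,m_N\ge0$ and $q\ge1$, of the sets of tuples $(s_1,\dots,s_N)$ for which some output satisfies

$$
y^{(m_k)}(s_k)=0,\qquad |y^{(m_k+1)}(s_k)|\ge1/q,\qquad k=1,\dots,N.
$$

Fix one such set. Apply Lemma 2 with $m=1+\max m_k$, and put $\delta:=C2^{-j}$. Let $\bar y$ represent the class of $y$. For large $j$, the point $s_k$ belongs to

$$
\{s\in I:\ |\bar y^{(m_k)}(s)|\le\delta,\ |\bar y^{(m_k+1)}(s)|\ge1/(2q)\}.\tag{5}
$$

Divide $I$ into finitely many intervals, independent of $\bar y$ and $j$, on which $\bar y^{(m_k+1)}$ varies by at most $1/(4q)$. Each of them meets (5) in a set of length at most $8q\delta$. The fixed set of tuples therefore has outer measure $O(P^j2^{-jN})$, which tends to zero.

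**Step 2.** The map $\theta\mapsto(\tau_{-1}(\theta),\dots,\tau_{-N}(\theta))$ sends $B_{R,\varepsilon}$ into $S$. Relabel so that $a_1,\dots,a_N\neq0$, and freeze the other phases. The Jacobian in $\theta_1,\dots,\theta_N$ is the trigonometric polynomial $\det[a_l\cos(\theta_l-k\omega_l)]_{k,l=1}^N$. Its coefficient of $e^{\mathrm i(\theta_1+\dots+\theta_N)}$ is

$$
2^{-N}a_1\cdots a_N\det[e^{-\mathrm ik\omega_l}]_{k,l=1}^N,
$$

which is nonzero by Vandermonde's formula. Thus the map is a local diffeomorphism off a null set, and preimages of null sets are null. Fubini's theorem completes the proof. ∎

*Remark 1.* Step 1 is a dimension count of the kind used in [11], [12]. Proposition 1 still allows exceptional phases that depend on the system. The proofs of Theorems 2 and 3 remove this dependence by showing that a failure would force the schedule to visit an aliased set with positive frequency.

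### B. Delay-Free Flows

We first construct aliased signals for the schedules that Definition 1 excludes.

**Lemma 3.** *Consider (S1) with finitely many nonzero $a_l$, or (S2) with rational $\kappa$. There are a skew-symmetric matrix $A$ and an analytic $W\ge0$ such that $W$ vanishes identically along no solution of $\dot z=Az$, while some nonzero solution satisfies $W(z(t_k))=0$ for all $k$.*

*Proof.* We may take $\Theta=\mathbb T^d$ with $d$ finite. For (S1), put $Q(\theta,s):=s-g(\theta)$. For (S2) with $\kappa=p/q$, put $Q(\theta,s):=s^{2q}-a^{2q}\sin^{2p}\theta$. In both cases $Q$ is analytic on $\mathbb T^d\times(-h/2,h/2)$. Its zero set is compact and contains the graph of $g$.

On $\mathbb C^{d+1}=\mathbb R^{2d+2}$, consider $\dot z_0=(2\pi\mathrm i/h)z_0$ and $\dot z_l=(\mathrm i\omega_l/h)z_l$. Every orbit in the torus $M:=\{|z_0|=\dots=|z_d|=1\}$ is dense in $M$. The map

$$
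\iota(\theta,s):=\big(e^{2\pi\mathrm is/h},e^{\mathrm i(\theta_1+s\omega_1/h)},\dots,e^{\mathrm i(\theta_d+s\omega_d/h)}\big)
$$

is an analytic diffeomorphism onto $M\setminus\{z_0=-1\}$. The solution from $(1,\dots,1)$ satisfies $z(t_k)=\iota(k\omega,g(k\omega))$.

Put $W_0(z):=\sum_l(|z_l|^2-1)^2$. The function $W_0(z)+Q(\iota^{-1}((z_l/|z_l|)_l))^2$ is analytic on an open set and has a compact zero set $Z$. It generates an ideal sheaf there, which we extend by the unit ideal outside $Z$. This sheaf is locally free of rank one, hence coherent.

By Cartan's Theorem A, the global sections of a coherent analytic sheaf on Euclidean space generate every stalk [18]. So there is a globally analytic $W_1$ that vanishes on $Z$ and not at $(-1,1,\dots,1)$. Take $W:=W_0+W_1^2$. ∎

**Theorem 1.** *Let $t_k=kh+a|\sin k|^\kappa$ with $0<a<h/2$ and $\kappa>0$. The following are equivalent.*

1. *$\kappa$ is irrational.*
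2. *For every analytic system $\dot x=f(x)$, $y=H(x)$ and every compact set $K$, there are $N\geq 1$ and $C$ such that, for every $k$, every solution $x:[t_k,t_{k+N}]\to K$ satisfies*

$$
\max_{t_k\le t\le t_{k+N}}|y(t)|\le C\max_{0\le i\le N}|y(t_{k+i})|.\tag{6}
$$

*Proof.* Lemma 3 shows that 2) implies 1). Conversely, let $\kappa$ be irrational. If (6) holds for some $N$, it holds for all larger $N$. We may therefore treat the components of $H$ separately and assume that $y$ is scalar.

**Step 1: normalization.** Put $H_0:=H$ and $H_{i+1}:=DH_i\,f$. Rings of analytic germs are Noetherian. Hence near each point there is a relation

$$
H_m=\sum_{i<m}c_iH_i.
$$

Differentiating it along $f$ gives such a relation for every larger $m$. By compactness and a partition of unity, one relation holds near $K$, with $m\ge2$ and smooth $c_i$ on $\mathbb R^n$. (This reduction is standard; see [19].) Thus $Y:=(y,\dots,y^{(m-1)})$ satisfies $\dot Y=A(x)Y$ in $K$, where $A$ is a companion matrix.

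Cut off $f$ away from $K$. Let $\phi_s$ be the complete smooth flow of

$$
\dot x=f(x),\qquad \dot v=A(x)v-(v^\top A(x)v)v
$$

on $\mathbb R^n\times\mathbb S^{m-1}$. If $Y\neq0$, then $(x,Y/|Y|)$ is an orbit of this flow. For $p=(x,v)$, let $\psi(p,s)$ be the component $v_1$ of $\phi_s(p)$. Up to a positive smooth factor, $\psi(p,\cdot)$ is a nontrivial solution of a scalar linear equation of order $m$. Therefore

$$
\text{for every $p$ there is $l$ with }\ \partial_s^l\psi(p,0)\ne0.\tag{7}
$$

It suffices to find $N$ such that every orbit lying in $K\times\mathbb S^{m-1}$ on a window $[t_k,t_{k+N}]$ has $|v_1(t_{k+i})|\ge1/N$ for some $i$. Indeed, we then have $|Y(t_{k+i})|\le N|y(t_{k+i})|$, and Gronwall's inequality gives (6).

**Step 2: a minimal set.** Suppose that no such $N$ exists. Consider the diffeomorphism $\Phi(p,\theta):=(\phi_h(p),\theta+1)$. Center the offending windows at multiples of $h$, let $N\to\infty$, and use (3). This gives a full orbit of $\Phi$ in $K\times\mathbb S^{m-1}\times\mathbb T$ on which

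$$
\psi(p,a|\sin\theta|^\kappa)=0.\tag{8}
$$

Its closure contains a nonempty compact minimal invariant set $Z$. Relation (8) holds on $Z$. Since the rotation of $\mathbb T$ by $1$ is minimal, $Z$ projects onto $\mathbb T$.

**Step 3: differentiation on $Z$.** For $z\in Z$, let $e(z)$ be the least dimension of a smooth embedded submanifold that contains a neighborhood of $z$ in $Z$. The function $e$ is $\Phi$-invariant, and $e(z')\le e(z)$ for $z'$ near $z$. The set where $e$ is smallest is thus open in $Z$ and invariant. By minimality, $e$ is constant.

Let $\mathcal N$ be a submanifold of dimension $e$ with $Z\cap U\subset\mathcal N\subset U$, where $U$ is open. It has the following property.

($*$) If a smooth function on an open set $\mathcal N'\subset\mathcal N$ vanishes on $Z\cap\mathcal N'$, then all its derivatives vanish on $Z\cap\mathcal N'$.

Indeed, if its differential were nonzero at some $z\in Z\cap\mathcal N'$, its zero set would give $e(z)\le e-1$. Higher derivatives follow by induction.

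Apply ($*$) to local defining functions of a second such manifold. This shows that $T_z:=T_z\mathcal N$ does not depend on the choice of $\mathcal N$. Hence $\{z\in Z:d\theta|_{T_z}=0\}$ is closed and invariant. If it were all of $Z$, then $\theta(Z)$ would be null by Sard's theorem, contrary to Step 2. So it is empty.

**Step 4: the singular phase.** Choose $z_\nu\in Z$ whose phases $\theta_\nu>0$ tend to $0$, with $z_\nu\to z_*$. By Step 3, the function $\xi:=\sin\theta$ can be completed to coordinates $(\xi,q)$ on $\mathcal N$, centered at $z_*$. Put $\Psi(\xi,q,s):=\psi(p(\xi,q),as)$, which is smooth near the origin. Let $c_{ij}(q)$ be its Taylor coefficient of $\xi^is^j$ at $(0,q,0)$. By (7), $c_{0l}(0)\ne0$ for some $l$.

The function $\Psi(\xi,q,\xi^\kappa)$ is smooth on $\{\xi>0\}$ and vanishes on $Z$ there. Apply ($*$) to its derivatives $(\xi\partial_\xi)^j$. With $E:=\xi\partial_\xi+\kappa s\partial_s$, we obtain

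$$
(E^j\Psi)(\xi_\nu,q_\nu,\xi_\nu^\kappa)=0\qquad\text{for all }j\ge0.\tag{9}
$$

Define the polynomial

$$
\Pi(X):=\prod_{i,j\ge0,\ i+\kappa j<\kappa l}(X-i-\kappa j).
$$

The smooth function $\Pi(E)\Psi$ has Taylor coefficients $\Pi(i+\kappa j)c_{ij}(q)$. Those with $i+\kappa j<\kappa l$ vanish. Since $\kappa$ is irrational, $(0,l)$ is the only pair with $i+\kappa j=\kappa l$. Taylor's theorem gives, uniformly for small $q$,

$$
(\Pi(E)\Psi)(\xi,q,\xi^\kappa)=\Pi(\kappa l)\,c_{0l}(q)\,\xi^{\kappa l}+o(\xi^{\kappa l})\qquad\text{as }\xi\downarrow0.
$$

This is nonzero at $(\xi_\nu,q_\nu)$ for large $\nu$, which contradicts (9). ∎

*Remark 2.* Apply (6) to the product of two analytic systems and the difference of their outputs. Two bounded trajectories with equal samples then have equal outputs at all times, however large $h$ is. The number $N$ must depend on the system, as $\dot x=1$ with a polynomial output shows.

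### C. Preservation of Detectability

The remaining positive results use admissibility only through the following lemma.

**Lemma 4.** *Let the schedule be admissible for (2). For all $R,\varepsilon>0$ and every $\theta\in\Theta$, both sets $\{j\ge0:\theta\pm j\omega\in B_{R,\varepsilon}\}$ have density zero.*

*Proof.* For (S1), the set $B_{R,\varepsilon}$ is closed and null. Its indicator is therefore majorized by continuous functions with arbitrarily small integrals. By rational independence and Weyl's criterion, every orbit of the rotation is equidistributed, and the claim follows.

For (S2), the set is empty. Suppose that $x$ witnesses $\theta\in B_{R,\varepsilon}$, and choose integers $k_\nu\to\theta$ in $\mathbb T$. Apply (6) to $x(\cdot-k_\nu h)$ on $[t_{k_\nu-1-N},t_{k_\nu-1}]$. In the limit, $y$ vanishes on $[\tau_{-1-N}(\theta),\tau_{-1}(\theta)]$. By analyticity $y\equiv0$, which is a contradiction. ∎

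**Definition 2.** Let $K\subset\mathbb R^n$ be compact, $S\subset\mathbb R$ and $\lambda>0$. The flow (2) is *$\lambda$-detectable on $K$ from $S$* if there is $M$ such that any two arcs $x,\bar x:[s-r,t]\to K$ satisfy

$$
e^{\lambda t}|x(t)-\bar x(t)|\le M\max\Big\{e^{\lambda s}\|x_s-\bar x_s\|,\ \sup_{\sigma\in S\cap[s,t]}e^{\lambda\sigma}|y(\sigma)-\bar y(\sigma)|,\ \sup_{\sigma\in[s,t]}e^{\lambda\sigma}(d_x+d_{\bar x})(\sigma)\Big\}.\tag{10}
$$

This is exponential incremental input/output-to-state stability, with measurements available on $S$.

**Theorem 2.** *Let the schedule be admissible, and let (2) be $\mu$-detectable on $K$ from $\mathbb R$. Then, for every $\lambda\in(0,\mu)$, it is $\lambda$-detectable on $K$ from $\{t_k\}$. Moreover, there is $\delta>0$ such that one constant $M$ serves all sequences $(t_k')$ with $\sup_k|t_k'-t_k|\le\delta$.*

*Proof.* Suppose not. Then for each $\nu$ there are arcs $x^\nu,\bar x^\nu$, starting at $s_\nu$, that violate (10) with $M=\nu$ and with sampling times within $1/\nu$ of $(t_k)$.

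**Step 1: a normalized limit.** Put $z^\nu:=x^\nu-\bar x^\nu$. Choose $\sigma_\nu$ at which $e^{\lambda\sigma}|z^\nu(\sigma)|$ is at least half of its supremum, and define

$$
\zeta^\nu(\sigma):=z^\nu(\sigma_\nu+\sigma)/|z^\nu(\sigma_\nu)|,\qquad\sigma\le0.
$$

Then $|\zeta^\nu(0)|=1$ and $|\zeta^\nu(\sigma)|\le2e^{-\lambda\sigma}$. After the same shift and division, the initial difference, the sample differences and the defects are at most $(2/\nu)e^{-\lambda\sigma}$ at their respective times $\sigma\le0$. It follows that $\sigma_\nu-s_\nu\to\infty$, because otherwise Gronwall's inequality would give $\zeta^\nu(0)\to0$ along a subsequence. The undivided defects also tend to zero locally uniformly, since $K$ is bounded.

Define the analytic matrix functions

$$
\mathsf A(w,\bar w):=\int_0^1Df(\bar w+\vartheta(w-\bar w))\,d\vartheta,\qquad \mathsf C(w,\bar w):=\int_0^1DH(\bar w+\vartheta(w-\bar w))\,d\vartheta.
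$$

Write $\sigma_\nu=k_\nu h-b_\nu$ with $b_\nu\in(-h,0]$. Pass to a subsequence with $b_\nu\to b$ and $k_\nu\omega\to\theta$. By Lemma 1, we may assume that the shifted arcs converge to solutions $x,\bar x:\mathbb R_{\le0}\to K$. By the same argument, $\zeta^\nu$ converges locally uniformly to a solution of $\dot\zeta=\mathsf A(Lx_t,L\bar x_t)L\zeta_t$.

Put $\xi(t):=e^{\mu t}\zeta(t)$ and $L^\mu\varphi:=L(e^{-\mu\,\cdot}\varphi)$, and consider

$$
\dot\xi=\mu\xi+\mathsf A(Lx_t,L\bar x_t)L^\mu\xi_t,\qquad \eta(t):=\mathsf C(Lx_t,L\bar x_t)L^\mu\xi_t.\tag{11}
$$

Together with the equations for $x$ and $\bar x$, this is again a flow of the form (2), with output $\eta$. It is delay-free if (2) is, so the schedule is admissible for it. The normalized output differences converge to $e^{-\mu t}\eta(t)$. By (3),

$$
\eta(b+\tau_k(\theta))=0,\qquad k\le-1.\tag{12}
$$

**Step 2: growth of the output.** Let $m(t):=\sup_{\sigma\le t}|\eta(\sigma)|$. The bound on $\zeta$ gives

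$$
m(t)\le C_1e^{(\mu-\lambda)t}.\tag{13}
$$

Let $M_0$ be the constant of $\mu$-detectability. Apply that estimate to the shifted arcs on a fixed interval $[s,t]$, and divide by $|z^\nu(\sigma_\nu)|$. Let $\nu\to\infty$ and then $s\to-\infty$. Since $\mu>\lambda$, the initial term disappears, and

$$
|\xi(t)|\le M_0\,m(t),\qquad t\le0.\tag{14}
$$

In particular, $m(0)>0$. By (11), (14) and Gronwall's inequality, there is $\Lambda>1$ with

$$
m(t')\le\Lambda m(t)\qquad\text{for }t\le t'\le\min\{t+h,0\}.\tag{15}
$$

Thus $m$ is positive everywhere.

**Step 3: frequent aliasing.** Call $j\ge0$ a record if $m(b-jh)>m(b-(j+1)h)$. If there are $n_J$ records below $J$, then (13) and (15) give

$$
m(b)\le\Lambda^{n_J}m(b-Jh)\le C_1\Lambda^{n_J}e^{-(\mu-\lambda)Jh}.
$$

So the records have positive lower density.

For a record $j$, shift the time $b-jh$ to $0$ in the triple $(x,\bar x,\xi/m(b-jh))$. The result solves the augmented flow. By (14), it is bounded on $\mathbb R_{\le0}$ by some $R$ independent of $j$. Its output has maximal norm $1$ on $[-h,0]$. By (3) and (12), this output vanishes at $\tau_k(\theta-j\omega)$ for all $k\le-1$. Hence $\theta-j\omega\in B_{R,1}$ for every record $j$, which contradicts Lemma 4. ∎

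*Remark 3.* If $y(t)=x(t)$, the hypothesis of Theorem 2 holds for every $\mu$ with $M=1$. Hence, for every analytic delay equation (2), two bounded solutions that agree at the times (4) approach each other faster than any exponential. If both are defined and bounded on $\mathbb R$, they coincide.

## IV. Stability with Dissipation Only at Jumps

We now return to the hybrid system (1). We first give an exact stability criterion, then extend it to ISS, and finally examine the assumptions.

### A. Krasovskii-type Stability Conditions

Below, $\varphi^+$ denotes $\varphi$ with its value at $0$ replaced by $G(\varphi,u)$.

**Theorem 3.** *Consider (1) under (SA1)–(SA2), with an admissible schedule. Suppose that there are $V:\mathcal M\to\mathbb R_{\ge0}$, $\alpha_1,\alpha_2,\rho\in\mathcal K_\infty$, $\alpha_3\in\mathcal{PD}$ and a nondecreasing $\varpi:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ such that:*

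- **(A.1)** *$\alpha_1(|\varphi(0)|)\le V(\varphi)\le\alpha_2(\|\varphi\|)$ for all $\varphi$.*
- **(A.2)** *Along solutions, $V(x_t)$ is absolutely continuous between jumps, with left limit $V(x_{t_k}^-)$ at $t_k$. For almost all $t$,*
$$V(x_t)\ge\rho(|u(t)|)\ \Rightarrow\ \tfrac{d}{dt}V(x_t)\le\rho(|u(t)|)\,\varpi(V(x_t)).$$
- **(A.3)** *For all $\varphi$ and $u$,*
$$V(\varphi^+)\le\max\{V(\varphi)-\alpha_3(|H(L\varphi)|)+\rho(|u|)\varpi(V(\varphi)),\ \rho(|u|)\}.$$

*Then the following are equivalent.*

- **(a)** *The flow (2) has no nonzero bounded solution on $\mathbb R$ with $y\equiv0$.*
- **(b)** *There is $\beta\in\mathcal{KL}$ such that $|x(t)|\le\beta(\|x_s\|,t-s)$ for all solutions with $u=0$.*
- **(c)** *There are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that, for every $R$ and some $\delta(R)>0$, all solutions with $\|x_s\|\le R$ and $\|u\|\le\delta(R)$ satisfy*

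$$
|x(t)|\le\max\{\beta(\|x_s\|,t-s),\gamma(\|u\|)\}.\tag{16}
$$

*Proof.* Clearly (c) implies (b). By (SA2), a bounded solution of (2) on $\mathbb R$ with $y\equiv0$ also solves (1) with $u=0$. Letting $s\to-\infty$ shows that (b) implies (a). Now assume (a).

**Step 1.** We claim that for every $c>0$ there are $T\ge1$ and $\delta>0$ such that $V(x_s)\le c$ and $\|u\|\le\delta$ imply

$$
V(x_t)\le2c\ \text{ on }[s,s+T],\qquad V(x_{s+T})\le c/2,\tag{17}
$$

as far as the solution is defined.

Let $n_\nu$ bound the number of jumps in any interval of length $\nu$. Choose $0<\epsilon_\nu\le1/\nu$ with

$$
\rho(\epsilon_\nu)<c/4,\qquad(\nu+n_\nu)\rho(\epsilon_\nu)\varpi(2c)\le c/4.
$$

If $\|u\|\le\epsilon_\nu$, then by (A.2)–(A.3) the total increase of $\max\{V,c/4\}$ on $[s,s+\nu]$ is at most $c/4$. This gives the first bound in (17).

Suppose that for every $\nu$ some solution $x^\nu$ violates the second bound, with $T=\nu$ and $\delta=\epsilon_\nu$. Then $c/4<V\le2c$ on the whole interval, and (A.3) gives $\sum_k\alpha_3(|y_k|)\le2c$ there. By (A.1), the histories are bounded by $R_0:=\alpha_1^{-1}(2c)$ after the first $r$ units of time.

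By the pigeonhole principle, there are subintervals of lengths tending to infinity on which this sum tends to zero. The samples are bounded and $\alpha_3\in\mathcal{PD}$, so the samples tend to zero uniformly on these subintervals. By (SA1)–(SA2), so do the jumps and the defects.

Center the subintervals at times $k_\nu h$, and pass to a subsequence with $k_\nu\omega\to\theta$. Lemma 1 gives a solution $x$ of (2) on $\mathbb R$ with

$$
\alpha_2^{-1}(c/4)\le\|x_t\|\le R_0\quad\forall t\in\mathbb R,\qquad y(\tau_k(\theta))=0\quad\forall k\in\mathbb Z.
$$

If $\max_{[(j-1)h,jh]}|y|\ge\varepsilon$, then $\theta+j\omega\in B_{R_0,\varepsilon}$. By Lemma 4, for every $\varepsilon>0$ there are therefore arbitrarily long intervals on which $|y|<\varepsilon$. A limit of suitable shifts of $x$ is then a bounded solution with $y\equiv0$ and $\|x_t\|\ge\alpha_2^{-1}(c/4)$. This contradicts (a).

**Step 2.** Let $T_i,\delta_i$ correspond to $c=2^i$, $i\in\mathbb Z$. After decreasing the $\delta_i$, assume that they are strictly increasing for $i\le0$, tend to zero as $i\to-\infty$, and are nonincreasing for $i\ge0$. Given $R$, choose $i_R\ge0$ with $2^{i_R}\ge\alpha_2(R)$, and put $\delta(R):=\delta_{i_R}$.

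For $\|u\|\le\delta(R)$, let $i_u\le0$ be the least $i$ with $\|u\|\le\delta_i$, where $i_u=-\infty$ if $u=0$. There is a fixed $\gamma_0\in\mathcal K$ with $2^{i_u+1}\le\gamma_0(\|u\|)$.

The bounds (17) apply at every level from $i_u$ to $i_R$. Start at the lowest such level that bounds $V(x_s)$, descend to $i_u$, and then repeat that level. This gives

$$
V(x_t)\le\max\{4V(x_s),\gamma_0(\|u\|)\}\qquad\text{for all }t\ge s.
$$

It also gives $V(x_t)\le\max\{\varepsilon,\gamma_0(\|u\|)\}$ after a time that depends only on $\varepsilon$ and an upper bound for $V(x_s)$. The usual construction of a $\mathcal{KL}$ bound from uniform stability and uniform attractivity, together with (A.1), yields (16). ∎

*Remark 4.* The setting of [4, Prop. 3] corresponds to $H(L\varphi)=\varphi(0)$ and $\varpi=0$. There (a) holds automatically. For such analytic systems, the schedule (4) therefore always gives (b) and (c), at any mean jump rate.

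### B. Extension to Input-to-State Stability

The system (1) is *ISS* if (16) holds for all initial histories and inputs. Example 2 shows that this needs further assumptions.

**Theorem 4.** *Let the hypotheses of Theorem 3 and condition (a) hold. Suppose that there are $c_1,\dots,c_4>0$, matrices $A,C$ and a nondecreasing function $\Gamma$ such that:*

- **(B.1)** *$\alpha_i(v)=c_iv^2$ for $i=1,2,3$, and $\varpi(v)\le c_4(1+\sqrt v)$.*
- **(B.2)** *$|F(w,u)-Aw|+|H(w)-Cw|\le\Gamma(|u|)$ and $|G(\varphi,u)-\varphi(0)|\le c_4|H(L\varphi)|+\Gamma(|u|)$.*
- **(B.3)** *The flow $\dot x=ALx_t$, $y=CLx_t$ is $\mu$-detectable on the closed unit ball from $\mathbb R$, for some $\mu>0$.*

*Then (1) is ISS.*

*Proof.* By Theorem 2 and scaling, the linear flow satisfies (10) for all arcs, with $S=\{t_k\}$ and some $\lambda>0$.

Consider a window $[s,s+T]$, where $T>2r$ is fixed below. Put $v:=V(x_s)$ and $v':=V(x_{s+T})$, and let $\Sigma$ be the largest $|y_k|$ with $t_k\in(s,s+T]$. Let $D$ denote quantities bounded by a nondecreasing function of $\|u\|$, which may depend on $T$.

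By (A.2), (A.3) and (B.1), $\sqrt V$ increases by at most $D$ over any part of the window. If $V\le\rho(\|u\|)$ somewhere in the window, then $v'\le D$. Otherwise,

$$
v'\le v-c_3\Sigma^2+D(1+\sqrt v).\tag{18}
$$

By (B.2), the defect of $x$ with respect to the linear flow and the values $|CLx_{t_k}|$ are at most a constant times $\Sigma$, plus $D$. Apply (10) from time $s+r$, with $\bar x=0$. This gives

$$
\|x_{s+T}\|\le C_1e^{-\lambda(T-2r)}\sqrt v+C_2\Sigma+D,
$$

where $C_1$ is independent of $T$. Fix $T$ so large that, by (A.1),

$$
v'\le v/2+C_3\Sigma^2+D.\tag{19}
$$

Eliminate $\Sigma$ between (18) and (19), and absorb $D\sqrt v$ by Young's inequality. In both cases we obtain $v'\le qv+D$ with a fixed $q<1$. Iteration gives

$$
|x(t)|\le C_4e^{-\lambda'(t-s)}\|x_s\|+\Gamma_1(\|u\|),\tag{20}
$$

with $\lambda'>0$ and $\Gamma_1$ nondecreasing.

Put $R:=\Gamma_1(1)+1$ and $\delta:=\min\{1,\delta(R)\}$. On $[\delta,\infty)$, the function $\Gamma_1$ is majorized by a $\mathcal K_\infty$ function, so (20) suffices when $\|u\|\ge\delta$. If $\|u\|\le\delta$ and $\|x_s\|\le R$, Theorem 3(c) applies. If $\|u\|\le\delta$ and $\|x_s\|>R$, then (20) gives $|x(t)|\le(C_4+1)\|x_s\|$. It also gives $\|x_t\|\le R$ after a time determined by $\|x_s\|$, and Theorem 3(c) applies from then on. These three cases combine into one estimate of the form (16). ∎

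### C. Necessity of the Assumptions

**Theorem 5.** *In each of the following cases there is a delay-free system without inputs that satisfies (SA2), (A.1)–(A.3) and (a), but not (b).*

1. *The schedule is of type (S1) with finitely many nonzero $a_l$, or of type (S2) with rational $\kappa$. Here the system can be taken analytic.*
2. *The schedule is any sequence with $t_{k+1}-t_k\ge b$ for some $b>0$. Here the system can be taken smooth.*

*Proof.* Suppose that $x^\top f(x)\equiv0$ and that $W\ge0$ vanishes identically along no orbit of $f$. Suppose also that some nonzero solution has $W(x(t_k))=0$ for all $k$. Put

$$
V:=|x|^2,\qquad H:=\frac{|x|^2W}{1+W},\qquad G:=\frac{x}{\sqrt{1+W}}.
$$

Then $V$ is constant during flows, $V(G)=V-H$, and $|G-x|^2\le H$. So (SA2), (A.1)–(A.3) and (a) hold. The given solution has constant norm and is unaffected by jumps, so (b) fails. In case 1), Lemma 3 provides $f$ and $W$.

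In case 2), take a smooth diffeomorphism $\Phi$ of a compact manifold with a Smale horseshoe [20]. There are disjoint compact sets $K_0,K_1$ such that every sequence $\varsigma\in\{0,1\}^{\mathbb Z}$ is realized by a point $w$ with $\Phi^j(w)\in K_{\varsigma_j}$ for all $j$. Let $M$ be the suspension of $\Phi$ with return time $b$, with coordinates $(w,s)$, $0\le s<b$.

Choose smooth $\chi_0,\chi_1\ge0$ with $\chi_0+\chi_1=1$ and $\chi_i=1$ on $K_i$. Choose nonzero smooth bumps $\psi_0,\psi_1\ge0$ with disjoint supports in $(0,b)$. Then

$$
W(w,s):=\chi_0(w)\psi_0(s)+\chi_1(w)\psi_1(s)
$$

vanishes identically along no orbit. Each interval $(jb,(j+1)b)$ contains at most one $t_k$. Choose $\varsigma_j$ so that $\psi_{\varsigma_j}(t_k-jb)=0$ for that time, if there is one. The corresponding orbit has $W=0$ at every $t_k$.

Finally, embed $M$ in the unit sphere of some $\mathbb R^n$. Extend the vector field with support near $M$, and remove its radial component. Extend $W$ smoothly so that it is positive off $M$. ∎

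## V. Illustrative Examples

The first example shows aliasing caused by memory. The second shows aliasing that no periodic jump rate can remove.

**Example 1.** Let $c:=2\pi/(3\sqrt3)$, and consider the scalar system

$$
\dot x(t)=-c\big(3x(t)+4x(t-1)+2x(t-2)\big)+u(t),\qquad x(t_k)=0.
$$

Take $H(L\varphi)=\varphi(0)$ and

$$
V(\varphi):=\frac{\varphi(0)^2}{2c}+\int_{-1}^0\Big(\varphi(s)^2+\big(\varphi(s)+\varphi(s-1)\big)^2\Big)ds.
$$

A direct computation gives

$$
\dot V=-\big(x(t)+x(t-1)+x(t-2)\big)^2+\frac{x(t)u(t)}{c},\qquad V(\varphi^+)=V(\varphi)-\frac{\varphi(0)^2}{2c}.
$$

First remove the input and take $t_k=3k/2$, generated by a timer. All hypotheses of [4, Prop. 3] hold, and both flows and jumps are persistent. Nevertheless, $x(t)=\sin(2\pi t/3)$ is a solution, because $3+4\zeta+2\zeta^2=-\mathrm i\sqrt3$ for $\zeta=e^{-2\pi\mathrm i/3}$. So the origin is not attractive.

Now restore the input and use (4), with any $h$ and $a$. Since $\dot V\le|u|\sqrt{2V/c}$, Theorem 4 applies, and the system is ISS.

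**Example 2.** Consider a Duffing oscillator whose velocity is reset:

$$
\dot q=(1+u)p,\qquad\dot p=-(1+u)(q+q^3),\qquad (q,p)^+=(q,0).
$$

With $H=p$ and $V=p^2/2+q^2/2+q^4/4$, the hypotheses on the system in Theorem 3 hold with $\varpi=0$, and so does (a). The period $P$ of the unforced oscillation depends continuously on the energy and tends to zero as the energy grows.

For $t_k=kh$, some orbit has $h/P\in\mathbb N$. Starting it at $p=0$ gives a solution that the jumps never affect. Hence every periodic schedule fails to give global attractivity, however fast it is. In contrast, Theorem 3 gives uniform global asymptotic stability for $t_k=kh+a|\sin k|^{\sqrt2}$, however large $h$ is.

The system is not ISS for any of our schedules. On each interval $[t_k,t_{k+1})$, choose a constant $u$ that makes $(1+u)(t_{k+1}-t_k)$ a multiple of $P$. This is possible with $|u|\le P/(t_{k+1}-t_k)$. Thus arbitrarily small inputs sustain arbitrarily large oscillations, and the dependence of $\delta$ on $R$ in Theorem 3(c) is necessary.

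## VI. Conclusion

We have shown that, for analytic flows, aliasing can be removed by the pattern of the jump times, without increasing their rate. One explicit schedule preserves exponential detectability on compact sets. When jumps are driven by the sampled output, it also reduces stability under an LKF that dissipates only at jumps to detectability of the flow. Within the families (S1) and (S2), the conditions on the schedule are exact, the latter for delay-free flows. We have not determined whether (S2) also serves analytic flows with memory. Explicit bounds on the constants, for instance for polynomial systems, also remain open.

## References

[1] J. Liu and A. R. Teel, "Lyapunov-based sufficient conditions for stability of hybrid systems with memory," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[2] J. Liu and A. R. Teel, "Hybrid systems with memory: existence and well-posedness of generalized solutions," *SIAM J. Control Optim.*, vol. 56, 2018.

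[3] R. Goebel, R. G. Sanfelice, and A. R. Teel, *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton Univ. Press, 2012.

[4] W. Ren and J. Xiong, "Lyapunov conditions for input-to-state stability of hybrid systems with memory," arXiv:2201.12862.

[5] A. Mironchenko, F. Wirth, A. Chaillet, and L. Brivadis, "A superposition approach for the ISS Lyapunov-Krasovskii theorem with pointwise dissipation," arXiv:2603.15346.

[6] J. Liu and A. R. Teel, "Invariance principles for hybrid systems with memory," *Nonlinear Anal. Hybrid Syst.*, vol. 21, 2016.

[7] R. E. Kalman, Y. C. Ho, and K. S. Narendra, "Controllability of linear dynamical systems," *Contrib. Differential Equations*, vol. 1, 1963.

[8] G. Kreisselmeier, "On sampling without loss of observability/controllability," *IEEE Trans. Autom. Control*, vol. 44, 1999.

[9] S. Ammar and J.-C. Vivalda, "On the preservation of observability under sampling," *Systems Control Lett.*, vol. 52, 2004.

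[10] D. Aeyels, "Generic observability of differentiable systems," *SIAM J. Control Optim.*, vol. 19, 1981.

[11] E. D. Sontag, "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," *J. Nonlinear Sci.*, vol. 12, 2002.

[12] I. Kukavica and J. C. Robinson, "Distinguishing smooth functions by a finite number of point values, and a version of the Takens embedding theorem," *Physica D*, vol. 196, 2004.

[13] H. S. Shapiro and R. A. Silverman, "Alias-free sampling of random noise," *J. Soc. Indust. Appl. Math.*, vol. 8, 1960.

[14] A. Olevskii and A. Ulanovskii, "Universal sampling and interpolation of band-limited signals," *Geom. Funct. Anal.*, vol. 18, 2008.

[15] R. D. Nussbaum, "Periodic solutions of analytic functional differential equations are analytic," *Michigan Math. J.*, vol. 20, 1973.

[16] J. Mallet-Paret, "Negatively invariant sets of compact maps and an extension of a theorem of Cartwright," *J. Differential Equations*, vol. 22, 1976.

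[17] R. Mañé, "On the dimension of the compact invariant sets of certain non-linear maps," in *Lecture Notes in Math.*, vol. 898. Springer, 1981.

[18] H. Cartan, "Variétés analytiques réelles et variétés analytiques complexes," *Bull. Soc. Math. France*, vol. 85, 1957.

[19] D. Novikov and S. Yakovenko, "Trajectories of polynomial vector fields and ascending chains of polynomial ideals," *Ann. Inst. Fourier*, vol. 49, 1999.

[20] S. Smale, "Differentiable dynamical systems," *Bull. Amer. Math. Soc.*, vol. 73, 1967.
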